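# Rectified Control Barrier Functions with a Positive Impulse Response in Place of a Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs control barrier functions (CBFs) from safety constraints that need not have a relative degree, for systems with unconstrained inputs. The rectified CBFs of Ong, Cohen, Molnar and Ames require a weak relative degree or, at order two only, linearly independent input coefficients. We replace both requirements, at every order $r$, with one condition: on a fixed horizon, the truncated impulse response of the constraint is positive in some input direction. One formula then gives smooth strict CBFs whose safe sets exhaust the strictly feasible states. If the response is uniformly positive, the safety filter obeys a linear input bound, which excludes finite escape under linear growth assumptions. A variant without this bound unifies the known results on mixed and high relative degree. We also prove a converse for bounded classes of input coefficients that reach order $r$. If a single safe set, defined by the constraint and its first $r-1$ Lie derivatives, serves the whole class with linearly bounded inputs, then the response is uniformly positive. A planar quadrotor illustrates the results.

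## I. Introduction

A control barrier function (CBF) [1] turns a state constraint into an affine inequality on the input. The difficulty is to find one when the input acts on the constraint only through higher derivatives. High-order CBFs (HOCBFs) [2], [3] and methods based on Taylor polynomials [4], [5] assume that the input is absent from all derivatives below a fixed order.

Inputs that enter at several orders have been treated under additional structure. Backstepping [6] uses a strict feedback form, and [7] adds integrators to the inputs. Dual relative degree CBFs [8] use rank conditions at two fixed orders and a tracking Lyapunov function. Backup methods [9], [10] need no relative degree, but start from a known backup controller and invariant set.

Ong, Cohen, Molnar and Ames [11] introduced *rectified CBFs* (ReCBFs), which are explicit functions of the constraint and its Lie derivatives. Their main theorem covers any weak relative degree. A separate theorem covers inputs that enter at orders one and two with linearly independent coefficients. They leave open how to unify the two, and how the resulting controllers depend on the design parameters. The activation idea was later combined with backstepping for outputs of relative degree two [12].

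The main contribution of this paper is a ReCBF of any order that needs neither a relative degree nor linear independence. We ask instead that the constraint be *responsive*, meaning that its truncated impulse response is positive in some input direction, on a horizon independent of the state. Theorem 1 gives a smooth strict CBF and an explicit input bound when responsiveness holds outside a set of states with suitable safety margins. Theorem 2 admits the singular points allowed in [11], at the price of one further sign condition and the loss of the input bound. It covers the hypotheses of all three theorems of [11] and supplies the missing unification. Theorem 3 shows that uniform responsiveness is necessary and sufficient for one formula in the Lie derivatives to serve, with linearly bounded inputs, a bounded class of input coefficients that reaches order $r$.

Two ingredients come from earlier work. Taking the extremum of a Taylor polynomial of the constraint is due to Breeden and Panagou [4]. Saturating a barrier function to remove interior singularities is due to Tan, Cortez and Dimarogonas [3].

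## II. Preliminaries and Problem Formulation

### A. Control Barrier Functions

We study the system and constraint set
$$\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf g(\mathbf x)\mathbf u,\qquad \mathcal C=\{\mathbf x\in\mathbb R^n:\psi(\mathbf x)\ge0\},\tag{1}$$
where $\mathbf u\in\mathbb R^m$ and $\mathbf f,\mathbf g,\psi$ are smooth ($C^\infty$). We write $\dot h(\mathbf x,\mathbf u)=L_{\mathbf f}h(\mathbf x)+L_{\mathbf g}h(\mathbf x)\mathbf u$ and $\operatorname{ReLU}(s)=\max\{0,s\}$. The class $\mathcal K^e$ consists of the continuous, strictly increasing functions $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$.

**Definition 1** ([1], [11]). A $C^1$ function $h$ is a *CBF* on $\mathcal S=\{h\ge0\}$ if there are $\alpha\in\mathcal K^e$ and an open set $\mathcal E\supset\mathcal S$ such that each $\mathbf x\in\mathcal E$ admits an input with
$$\dot h(\mathbf x,\mathbf u)\ge-\alpha(h(\mathbf x)).\tag{2}$$
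The CBF is *strict* if (2) can be satisfied strictly at each $\mathbf x\in\mathcal E$.

Given a nominal controller $\mathbf k_d$, the *safety filter* $\mathbf k(\mathbf x)$ is the input closest to $\mathbf k_d(\mathbf x)$ that satisfies (2). Whenever we use the filter, $\mathbf k_d$ and $\alpha$ are locally Lipschitz. The following facts are standard; see [1], [13].

**Lemma 1.** *For a smooth strict CBF, $\mathbf k$ is locally Lipschitz on $\mathcal E$, and closed-loop solutions starting in $\mathcal S$ stay there while they exist. Moreover, $|\mathbf k(\mathbf x)|\le|\mathbf k_d(\mathbf x)|+|\mathbf u|$ for every $\mathbf u$ satisfying (2).*

*Proof.* Near a point where $L_{\mathbf g}h=\mathbf 0$, strictness gives $\mathbf k=\mathbf k_d$. Near any other point,
$$\mathbf k=\mathbf k_d+\operatorname{ReLU}\big(-\dot h(\mathbf x,\mathbf k_d)-\alpha(h)\big)\,L_{\mathbf g}h^\top/|L_{\mathbf g}h|^2 .$$
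Invariance holds because $\dot h>0$ wherever $h<0$ in $\mathcal E$. Finally, the projection $\Pi$ onto the inputs satisfying (2) is nonexpansive, so $|\Pi(\mathbf k_d)|\le|\mathbf k_d|+|\Pi(\mathbf 0)|\le|\mathbf k_d|+|\mathbf u|$. ∎

### B. Rectified Control Barrier Functions

Let $\alpha,\gamma\in\mathcal K^e$ be $C^1$, with $\gamma$ onto and $\gamma'$ vanishing exactly at $0$. Put $G(s)=\operatorname{ReLU}(-\gamma(s))$. The ReCBF of order two is
$$h_1=\psi-G(\psi_1),\qquad \psi_1=L_{\mathbf f}\psi+\alpha(\psi).\tag{3}$$
By [11, Thms. 1 and 2], it is a CBF if two conditions hold on a neighborhood of its safe set: the nonzero vectors among $L_{\mathbf g}\psi$ and $L_{\mathbf g}L_{\mathbf f}\psi$ are linearly independent, and $\psi_1\ge0$ wherever both vanish.

Iterating (3), with a pointwise nondecreasing sequence of functions $\alpha$, produces $\psi_i$ and $h_i$ for $1\le i\le r-1$. By [11, Thm. 3], $h_{r-1}$ is a CBF if $\psi$ has weak relative degree $r$ and some $\psi_i$ is nonnegative wherever $L_{\mathbf g}L_{\mathbf f}^{r-1}\psi=\mathbf 0$. Weak relative degree $r$ requires $L_{\mathbf g}L_{\mathbf f}^k\psi\equiv\mathbf 0$ for $k\le r-2$.

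These assumptions cannot simply be dropped. Moreover, the CBF property alone does not guarantee a safe solution for all time.

**Example 1.** For $\lambda\ge1$, consider $\psi=x_1$ and
$$\dot x_1=x_2+\tfrac{\lambda}{2}\sigma^2u,\qquad \dot x_2=x_3-\sigma u,\qquad \dot x_3=u,\qquad\dot\sigma=-1.\tag{4}$$
The input first appears at order one if $\sigma\neq0$, and at order three if $\sigma=0$. No theorem of [11] applies.

For $\lambda=1$, the quantity $\ell=x_1+\sigma x_2+\sigma^2x_3/2$ is constant under every input, and it equals $\psi$ when $\sigma=0$. Hence no input keeps the solution from $(1,-2,0,1)$ in $\mathcal C$ on the time interval $[0,1]$. Yet $\tilde h=x_1-1/(1+e^{x_3})$ is positive at this state, and it is a strict CBF because $L_{\mathbf g}\tilde h>0$. The solution under its safety filter must therefore escape in finite time.

We thus seek a CBF together with a bound on the input that it demands.

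## III. Rectified CBFs Without a Relative Degree

### A. Responsive Constraints

Fix an integer $r\ge2$ and define
$$\mathbf y(\mathbf x)=(\psi,L_{\mathbf f}\psi,\dots,L_{\mathbf f}^{r-1}\psi)^\top,\qquad \mathbf B(\mathbf x)=L_{\mathbf g}\mathbf y,\qquad w(\mathbf x)=L_{\mathbf f}^r\psi .$$
Components are indexed from $0$ to $r-1$, so the rows of $\mathbf B$ are $\mathbf b_k=L_{\mathbf g}L_{\mathbf f}^k\psi$. Along (1),
$$\dot{\mathbf y}=\mathbf A\mathbf y+w\mathbf e+\mathbf B\mathbf u,\tag{5}$$
where $\mathbf A\mathbf y=(y_1,\dots,y_{r-1},0)^\top$ and $\mathbf e=(0,\dots,0,1)^\top$.

Let $p_k(t)=t^k/k!$ and $\mathbf p(t)=(p_0(t),\dots,p_{r-1}(t))$. This is the first row of $e^{\mathbf At}$, and
$$\mathbf p(t)\mathbf A=\mathbf p'(t),\qquad \mathbf p(t)\mathbf e=p_{r-1}(t).\tag{6}$$
The polynomial $\mathbf p(t)\mathbf y$ is the Taylor prediction of $\psi$ along the drift. The polynomial $\mathbf p(t)\mathbf B$ is the impulse response from $\mathbf u$ to $y_0$ in (5) with $\mathbf B$ frozen.

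**Definition 2.** A matrix $\mathbf B\in\mathbb R^{r\times m}$ is *$T$-responsive* with *margin* $c>0$ if there is a unit vector $\mathbf v\in\mathbb R^m$, called a *direction*, such that
$$\mathbf p(t)\mathbf B\mathbf v\ge c\,p_{r-1}(t)\qquad\text{for all }t\in[0,T].\tag{7}$$

This is a short-horizon form of external positivity [14]. Every nonzero matrix is $T$-responsive for small $T$, with $\mathbf v$ along its first nonzero row. The substance of our hypothesis will be that one $T$ works for all relevant states. The direction need not depend continuously on the state.

**Lemma 2.**

*(a) Inequality (7) holds for some $c>0$ if and only if $\mathbf p(t)\mathbf B\mathbf v>0$ on $(0,T]$. For $m=1$, responsiveness therefore means that $\mathbf p(t)\mathbf B$ has no root in $(0,T]$.*

*(b) If $\mathbf B\ne\mathbf 0$ and its nonzero rows are linearly independent, then $\mathbf B$ is $T$-responsive for every $T$, with a direction satisfying $\mathbf b_k\mathbf v\ge0$ for all $k$.*

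*Proof.* The ratio $\mathbf p(t)\mathbf B\mathbf v/p_{r-1}(t)$ is a polynomial in $1/t$. A polynomial that is positive on $[1/T,\infty)$ has a positive infimum there, which proves (a). For (b), solve $\mathbf b_k\mathbf v=1$ for all nonzero rows, normalize $\mathbf v$, and apply (a). ∎

### B. A Multivariate Rectifier

We rectify all Lie derivatives at once. For $T>0$, let
$$R(\mathbf y)=y_0-\min_{0\le t\le T}\mathbf p(t)\mathbf y .$$
For $r=2$, this is $T\operatorname{ReLU}(-y_1)$. The related function in [4] uses an infinite horizon and a constant braking term, and can be nonsmooth where the extremizer is not unique.

Fix $\varepsilon>0$ and a smooth probability density $\phi$ supported in $[\varepsilon,2\varepsilon]^r$. Define
$$\Theta(\mathbf y)=\int R(\mathbf y-\mathbf z)\phi(\mathbf z)\,d\mathbf z,\qquad H(\mathbf y)=y_0-\Theta(\mathbf y).\tag{8}$$
Since $\phi$ is supported in the positive orthant, the smoothing error in the barrier inequality will have a favorable sign. We also set
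$$N(\mathbf y)=\max_{1\le k\le r-1}\operatorname{ReLU}(-y_k),\qquad a(\mathbf y)=\frac{\operatorname{ReLU}(\varepsilon-\mathbf p'(T)\mathbf y)}{p_{r-1}(T)}.$$

**Lemma 3.** *The function $\Theta$ is smooth, and the following hold for every $\mathbf y\in\mathbb R^r$.*

*(a) $0\le\Theta(\mathbf y)\le(e^T-1)(N(\mathbf y)+2\varepsilon)$.*

*(b) There is a probability measure $\mu$ on $[0,T]$, depending on $\mathbf y$, such that $\nabla H(\mathbf y)=\int\mathbf p(t)\,d\mu(t)$ and, for all $w,\mathbf B,\mathbf u$,*
$$\nabla H(\mathbf y)(\mathbf A\mathbf y+w\mathbf e+\mathbf B\mathbf u)\ge\varepsilon+\int\big[\mathbf p(t)\mathbf B\mathbf u+(w-a(\mathbf y))p_{r-1}(t)\big]d\mu(t).\tag{9}$$

*(c) If $\mathbf p'(t)\mathbf y>2\varepsilon e^T$ on $[0,T]$, then $\mu(\{0\})=1$. If $y_1<\varepsilon$, then $\mu(\{0\})=0$.*

*Proof.* The function $R$ is the maximum over $t\in[0,T]$ of the linear functions $\boldsymbol\xi\mapsto(\mathbf p(0)-\mathbf p(t))\boldsymbol\xi$. It is therefore nonnegative and globally Lipschitz. Hence $R$ is differentiable almost everywhere, $\Theta$ is smooth, and $\nabla\Theta=(\nabla R)*\phi$. For $\mathbf z\in[\varepsilon,2\varepsilon]^r$,
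$$R(\mathbf y-\mathbf z)=\max_{0\le t\le T}\sum_{k=1}^{r-1}(z_k-y_k)p_k(t)\le(e^T-1)(N(\mathbf y)+2\varepsilon),$$
which proves (a).

Let $R$ be differentiable at $\boldsymbol\xi$, and let $\tau$ minimize $\mathbf p(t)\boldsymbol\xi$ on $[0,T]$. The corresponding linear function touches $R$ from below at $\boldsymbol\xi$, so $\nabla R(\boldsymbol\xi)=\mathbf p(0)-\mathbf p(\tau)$. In particular, $\tau=\tau(\boldsymbol\xi)=-\partial R/\partial\xi_1$ is unique and measurable in $\boldsymbol\xi$. Let $\mu$ be the distribution of $\tau(\mathbf y-\mathbf z)$ when $\mathbf z$ has density $\phi$. Then
$$\nabla H(\mathbf y)=\mathbf p(0)-\nabla\Theta(\mathbf y)=\int\mathbf p\,d\mu .$$

Now write $\tau=\tau(\mathbf y-\mathbf z)$. If $\tau<T$, minimality gives $\mathbf p'(\tau)(\mathbf y-\mathbf z)\ge0$, and hence
$$\mathbf p'(\tau)\mathbf y\ge\mathbf p'(\tau)\mathbf z\ge z_1\ge\varepsilon .$$
If $\tau=T$, the definition of $a$ gives $\mathbf p'(T)\mathbf y\ge\varepsilon-a(\mathbf y)p_{r-1}(T)$. Since $a\ge0$, in both cases
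$$\mathbf p'(\tau)\mathbf y\ge\varepsilon-a(\mathbf y)p_{r-1}(\tau).$$
Integrating this inequality and using (6) proves (9).

For (c), note that $\mathbf p'(t)\mathbf z\le2\varepsilon e^T$ on $[0,T]$. In the first case, $t\mapsto\mathbf p(t)(\mathbf y-\mathbf z)$ is therefore strictly increasing, so $\tau=0$. In the second case, its slope at zero is $y_1-z_1<0$, so $\tau>0$. ∎

If $\mathbf B$ satisfies (7), then the input
$$\mathbf u^*=\frac1c\operatorname{ReLU}\big(a(\mathbf y)-w\big)\,\mathbf v\tag{10}$$
makes the integrand in (9) nonnegative, and so gives $\dot H\ge\varepsilon$. The individual products $\mathbf b_k\mathbf v$ may have different signs. They cannot cancel in $\dot H$, because they enter only through an average of the impulse response.

### C. Strict CBFs with an Input Bound

For $\eta>0$, let $\chi$ be a smooth function with $0\le\chi'\le1$, $\chi(s)=s$ for $s\le\eta$, and $\chi'(s)=0$ for $s\ge2\eta$. Composition with $\chi$ does not change a zero superlevel set. Our candidate is
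$$h(\mathbf x)=\chi\big(\psi(\mathbf x)-\Theta(\mathbf y(\mathbf x))\big).\tag{11}$$

**Theorem 1.** *Suppose that there are an open set $\mathcal E\supset\mathcal C$, a set $\mathcal Z\subset\mathcal E$, and constants $T_0,\delta,M>0$ such that:*

- *(A1) at each $\mathbf x\in\mathcal E\setminus\mathcal Z$, the matrix $\mathbf B(\mathbf x)$ is $T_0$-responsive, with some margin $c(\mathbf x)$;*
- *(A2) on $\mathcal Z$, we have $\max\{\psi,L_{\mathbf f}\psi\}\ge\delta$ and $N(\mathbf y)\le M$.*

*Take $0<\varepsilon\le\delta/12$, $\eta=\delta/4$, and $0<T\le\min\{1,T_0\}$ with $(e^T-1)(M+2\varepsilon)\le\delta/2$. If $\mathcal Z$ is empty, any $\varepsilon,\eta>0$ and $0<T\le T_0$ may be used. Then:*

1. *For every $\alpha\in\mathcal K^e$, the function (11) is a smooth strict CBF on $\mathcal S=\{h\ge0\}\subset\mathcal C$.*
2. *The set $\mathcal S$ contains every state with $\psi\ge(e^T-1)(N(\mathbf y)+2\varepsilon)$. In particular, it contains any given compact subset of $\{\psi>0\}$ once $T$ is small enough.*
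3. *The safety filter satisfies $|\mathbf k|\le|\mathbf k_d|$ on $\mathcal S\cap\mathcal Z$. On $\mathcal S\setminus\mathcal Z$ it satisfies*
$$|\mathbf k(\mathbf x)|\le|\mathbf k_d(\mathbf x)|+\frac{\operatorname{ReLU}\big(a(\mathbf y(\mathbf x))-L_{\mathbf f}^r\psi(\mathbf x)\big)}{c(\mathbf x)}.\tag{12}$$
4. *Assume also that $\inf c>0$ and that, on $\mathcal C$, $\mathbf g$ is bounded while $\mathbf f$, $\mathbf k_d$ and $L_{\mathbf f}\psi,\dots,L_{\mathbf f}^r\psi$ grow at most linearly in $|\mathbf x|$. Then every closed-loop solution starting in $\mathcal S$ exists and stays in $\mathcal S$ for all $t\ge0$.*

*Proof.* Smoothness, the inclusion $\mathcal S\subset\mathcal C$, and part 2 follow from Lemma 3. We claim that each $\mathbf x\in\mathcal E$ admits an input $\mathbf u^*$ with
$$\dot h(\mathbf x,\mathbf u^*)\ge\varepsilon\,\chi'\big(H(\mathbf y(\mathbf x))\big).\tag{13}$$
Outside $\mathcal Z$, take the input (10). On $\mathcal Z$, take $\mathbf u^*=\mathbf 0$ and consider the two cases in (A2).

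If $\psi\ge\delta$, then Lemma 3(a) gives $H\ge\delta/2=2\eta$, so both sides of (13) vanish. If $L_{\mathbf f}\psi\ge\delta$, then for $t\in[0,T]$,
$$\mathbf p'(t)\mathbf y\ge\delta-M(e^T-1)\ge\delta/2>2\varepsilon e^T .$$
By Lemma 3(c), $\mu$ is concentrated at zero. Since $p_{r-1}(0)=0$, inequality (9) gives (13). This proves the claim.

The set $\mathcal E'=\{\mathbf x\in\mathcal E:\alpha(h(\mathbf x))>-\varepsilon\}$ is open and contains $\mathcal S$. At its points with $H\le\eta$, (13) gives $\dot h\ge\varepsilon>-\alpha(h)$. At its points with $H>\eta$, it gives $\dot h\ge0>-\alpha(h)$. This proves part 1. Part 3 follows from Lemma 1 with $\mathbf u=\mathbf u^*$.

For part 4, note that $a(\mathbf y)$ grows at most linearly in $y_1,\dots,y_{r-1}$. By part 3, the closed-loop vector field has linear growth on $\mathcal S$. By Lemma 1 and Grönwall's inequality, a solution remains in a compact subset of $\mathcal S\subset\mathcal E'$ on any bounded time interval. It therefore extends to all $t\ge0$. ∎

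Parts 2 and 3 quantify the role of the horizon. At a given state, the clearance that suffices for membership in $\mathcal S$ is $O(T)$, while the input bound is $O(T^{1-r})$.

**Example 2** (Example 1 revisited). For (4) with $r=3$,
$$\mathbf p(t)\mathbf B=\tfrac12(\lambda\sigma^2-2\sigma t+t^2)\ge(1-1/\lambda)\,t^2/2 .$$
If $\lambda>1$, Theorem 1 applies with $\mathcal Z=\emptyset$ and $c=1-1/\lambda$, although the rows of $\mathbf B$ are dependent and alternate in sign for $\sigma>0$. Since $\sigma$ is bounded on bounded time intervals, the proof of part 4 applies as well. Thus every state with $\psi>0$ can be kept safe forever. If $\lambda=1$, the root $t=\sigma$ rules out a common horizon, and Example 1 shows that this conclusion is false. The hypothesis identifies the exact threshold in this family.

### D. Singular Points and Mixed-Input Relative Degrees

The condition $\psi_1\ge0$ at singular points in [11] involves neither the margin $\delta$ nor the bound $M$ of (A2). We can match it by gating the rectifier.

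Let $0\le\delta<\varepsilon$, and let $\psi_1$ be as in (3). Let $F(s,\theta)$ be a nonnegative $C^1$ function on $\mathbb R^2$ such that
$$F=0\ \text{ for }s\ge\delta,\qquad F_s\le0\ \text{ and }\ 0<F_\theta\le1\ \text{ for }s<\delta,$$
where subscripts denote partial derivatives. One example, bounded by a given $\eta\in(0,1]$, is
$$F^\eta(s,\theta)=\frac{\eta\tanh G(s-\delta)}{1+e^{-\theta}}.$$
The gated candidate is
$$h=\psi-F\big(\psi_1,\Theta(\mathbf y)\big).\tag{14}$$
We use the following pointwise condition.

- (G) Either $\psi_1(\mathbf x)\ge\delta$, or $\mathbf B(\mathbf x)$ is $T$-responsive with a direction satisfying $\mathbf b_1\mathbf v\ge0$.

The requirement $\mathbf b_1\mathbf v\ge0$ is automatic where $L_{\mathbf g}\psi=\mathbf 0$, since there $\mathbf p(t)\mathbf B\mathbf v=t\,\mathbf b_1\mathbf v+O(t^2)$.

**Theorem 2.** *Let $h$ be given by (14), so that $\mathcal S=\{h\ge0\}\subset\mathcal C$.*

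1. *If (G) holds on an open set containing $\mathcal S$, then $h$ is a CBF on $\mathcal S$.*
2. *If $F\le\eta$ and (G) holds on the strip $\{|\psi|<3\eta\}$, then $\chi(h)$ is a CBF on $\mathcal S$, and $\mathcal S\supset\{\psi\ge\eta\}$.*

*In both cases the CBF is strict if $\delta>0$.*

*Proof.* We work in the open set $\{\alpha(\psi)>\delta-\varepsilon\}$, which contains $\mathcal C$. We first show that, at each of its points satisfying (G), some input gives
$$\dot h\ge\delta-\alpha(h).\tag{15}$$

If $\psi_1\ge\delta$, the nonnegative function $F$ vanishes at $(\psi_1,\Theta)$, and so does its gradient. Then $h=\psi$ and $\dot h(\mathbf x,\mathbf 0)=\psi_1-\alpha(h)$, which gives (15).

If $\psi_1<\delta$, then $y_1<\delta-\alpha(\psi)<\varepsilon$, so $\mu(\{0\})=0$ by Lemma 3(c). Lemma 3(b) gives $\nabla\Theta(\mathbf y)\mathbf B=\mathbf b_0-\int\mathbf p\mathbf B\,d\mu$. For the direction in (G), it follows that
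$$L_{\mathbf g}h\,\mathbf v=\big(1-F_\theta-F_s\alpha'(\psi)\big)\mathbf b_0\mathbf v-F_s\,\mathbf b_1\mathbf v+F_\theta\int\mathbf p(t)\mathbf B\mathbf v\,d\mu(t).$$
Setting $t=0$ in (7) shows that $\mathbf b_0\mathbf v\ge0$. Hence the first two terms are nonnegative and the third is positive. A large multiple of $\mathbf v$ therefore satisfies (15). This proves part 1.

For part 2, restrict further to $\psi>-3\eta$ and put $\tilde\alpha(s)=\alpha(\max\{s,3s\})\ge\alpha(s)$. Since $\psi-\eta\le h\le\psi$, we have $\mathcal S\supset\{\psi\ge\eta\}$, and (15) is available wherever $h<2\eta$. Where $h\le\eta$, it gives the CBF inequality for $\chi(h)$ and $\tilde\alpha$ directly. Where $\eta<h<2\eta$, it gives
$$\chi'(h)\dot h\ge-\alpha(2\eta)>-\alpha(3\eta)\ge-\tilde\alpha(\chi(h)).$$
Where $h\ge2\eta$, we have $\chi'(h)\dot h=0>-\tilde\alpha(\chi(h))$. ∎

Theorem 2 with $\delta=0$ and Lemma 2(b) give the unification left open in [11].

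**Corollary 1.** *Let $r\ge2$ and $\delta=0$. Suppose that, on a neighborhood of the safe set of (14), the nonzero vectors among $L_{\mathbf g}\psi,\dots,L_{\mathbf g}L_{\mathbf f}^{r-1}\psi$ are linearly independent at each point, and that $L_{\mathbf f}\psi\ge-\alpha(\psi)$ wherever all of them vanish. Then (14) is a CBF.*

**Remark 1** (Comparison to [11]). The hypotheses of [11, Thms. 1 and 2] imply (G) with $r=2$ and $\delta=0$. For $F=G(s)+F^\eta$, the safe set of (14) lies inside that of (3), so Theorem 2 applies on the same open set. If those hypotheses hold on a neighborhood of $\mathcal C$, we may instead take $F=F^\eta\le\min\{G,\eta\}$. The safe set then contains both that of (3) and $\{\psi\ge\eta\}$.

Under the hypotheses of [11, Thm. 3], the computation in its proof shows that $L_{\mathbf g}h_{r-2}\equiv\mathbf 0$, and that $\psi_{r-1}\ge0$ wherever $L_{\mathbf g}L_{\mathbf f}h_{r-2}=\mathbf 0$. The preceding statements therefore apply with $h_{r-2}$ in place of $\psi$. The proof of Theorem 2 only needs $\mathbf y$ to be $C^1$.

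## IV. Necessity of Responsiveness

The safe sets of HOCBFs, of the ReCBFs in [11], and of (11) all have the form $\{\mathbf x:\mathbf y(\mathbf x)\in\Sigma\}$ for a fixed set $\Sigma\subset\mathbb R^r$. We now determine which assumptions on $\mathbf B$ allow any such formula to work with linearly bounded inputs.

A formula meant for all systems with $\mathbf B(\mathbf x)$ in a class $\mathcal B$ must work for (5) with constant $\mathbf B\in\mathcal B$ and constant $w\in\mathbb R$. Indeed, these are instances of (1) with $\psi=y_0$.

**Definition 3.** A nonempty set $\Sigma\subset\{y_0\ge0\}$ is a *common safe set* for $\mathcal B\subset\mathbb R^{r\times m}$ with *gain* $K>0$ if there is $K_0>0$ with the following property. For all constant $\mathbf B\in\mathcal B$ and $w\in\mathbb R$, and every initial state in $\Sigma$, some measurable input keeps the solution of (5) in $\Sigma$ for all $t\ge0$ and satisfies
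$$|\mathbf u(t)|\le K_0(1+|\mathbf y(t)|)+K|w|.\tag{16}$$

No convexity or regularity of $\Sigma$ is assumed, and the input need not be a feedback.

**Theorem 3.** *Let $\mathcal B\subset\mathbb R^{r\times m}$ be bounded. Suppose that $\mathcal B$ reaches order $r$, in the sense that its closure contains a matrix whose first $r-1$ rows vanish.*

1. *If every $\mathbf B\in\mathcal B$ is $T$-responsive with margin $c$, then $\{H\ge0\}$ is a common safe set with gain $1/c$.*
2. *If $\mathcal B$ has a common safe set with gain $K$, then for each $c\in(0,1/K)$ there is $T>0$ such that every $\mathbf B\in\mathcal B$ is $T$-responsive with margin $c$.*

*Thus a common safe set exists if and only if $\mathcal B$ is responsive with a uniform horizon and margin. In that case, (8) provides one with gain arbitrarily close to the infimum of all possible gains.*

*Proof.* For part 1, the set $\{H\ge0\}$ is nonempty and lies in $\{y_0\ge0\}$ by Lemma 3(a). For constant $\mathbf B$ and $w$, the feedback (10) is globally Lipschitz and gives $\dot H\ge\varepsilon$. It satisfies (16) with $K=1/c$ and with $K_0$ independent of $\mathbf B$ and $w$.

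For part 2, let $\rho=\sup_{\mathcal B}\|\mathbf B\|$ and $\Lambda=1+\rho\max\{K_0,K\}$. The solutions in Definition 3 satisfy $|\dot{\mathbf y}|\le\Lambda(1+|\mathbf y|+|w|)$. Grönwall's inequality gives
$$1+|\mathbf y(t)|\le e^{\Lambda t}(1+|\mathbf y(0)|)+(e^{\Lambda t}-1)|w|.\tag{17}$$

*Step 1: Taylor predictions from $\Sigma$ are almost nonnegative.* Take $\boldsymbol\xi\in\Sigma$, $\mathbf B\in\mathcal B$ and $w=0$. For $t\in[0,1]$, variation of constants together with (16) and (17) gives
$$0\le y_0(t)\le\mathbf p(t)\boldsymbol\xi+K_0e^\Lambda(1+|\boldsymbol\xi|)\int_0^t|\mathbf p(s)\mathbf B|\,ds .$$
Let $\mathbf B$ tend to a matrix whose first $r-1$ rows vanish. The limit of the integral is at most $\rho\,t\,p_{r-1}(t)$. With $\kappa=\rho K_0e^\Lambda$, we obtain
$$\mathbf p(t)\boldsymbol\xi\ge-\kappa\,t\,p_{r-1}(t)(1+|\boldsymbol\xi|)\qquad\text{for all }\boldsymbol\xi\in\Sigma,\ t\in[0,1].\tag{18}$$

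*Step 2: a large drift produces a direction.* Fix any $\mathbf B\in\mathcal B$ and $\boldsymbol\xi\in\Sigma$. For each integer $j\ge1$, let $\mathbf y^j$ and $\mathbf u^j$ be a solution and input from Definition 3 with $w=-j^2$ and $\mathbf y^j(0)=\boldsymbol\xi$. By (17), $|\mathbf y^j(t)|=O(j)$ uniformly for $t\in[0,1/j]$. Hence (16) shows that
$$\bar{\mathbf u}^j:=\frac1j\int_0^{1/j}\mathbf u^j(t)\,dt\qquad\text{satisfies}\qquad|\bar{\mathbf u}^j|\le K+O(1/j).$$
Integrating (5) over $[0,1/j]$ and dividing by $j$ gives
$$\frac1j\,\mathbf y^j(1/j)=\mathbf B\bar{\mathbf u}^j-\mathbf e+O(1/j).$$
Along a subsequence, $\bar{\mathbf u}^j\to\bar{\mathbf u}$ with $|\bar{\mathbf u}|\le K$. Apply (18) to $\mathbf y^j(1/j)\in\Sigma$, divide by $j$, and pass to the limit. Since $|\mathbf B\bar{\mathbf u}-\mathbf e|\le\Lambda$, this yields
$$\mathbf p(t)\mathbf B\bar{\mathbf u}\ge(1-\kappa\Lambda t)\,p_{r-1}(t),\qquad t\in[0,1].$$
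Choose $T\in(0,1]$ with $1-\kappa\Lambda T\ge cK$. This choice does not depend on $\mathbf B$. Then $\bar{\mathbf u}\ne\mathbf 0$, and $\mathbf v=\bar{\mathbf u}/|\bar{\mathbf u}|$ satisfies (7). ∎

**Remark 2.** The bound (12) improves on [11, Thm. 3] even for a chain of $r\ge3$ integrators. By Step 1, any set that this chain can keep invariant inside $\{y_0\ge0\}$ with inputs of linear growth satisfies (18). The safe set of [11] contains the states with $y_0=1$, $y_2=-j$ and all other components zero, because $\psi_1>0$ there. These states violate (18) for small $t$ and large $j$. Hence no controller of linear growth renders that set invariant. The same argument with $y_1=\delta$ applies to (14), which is why Theorem 2 carries no linear bound.

## V. Quadrotor Example

Consider a planar quadrotor next to a wall:
$$\ddot q_1=(g_0+u_1)\sin\vartheta,\qquad\ddot q_2=(g_0+u_1)\cos\vartheta-g_0,\qquad\dot\vartheta=u_2,\qquad\psi=q_1 .$$
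Here $g_0$ is gravity, $u_1$ is the deviation of the normalized thrust from hover, and $u_2$ is the pitch rate. Both inputs are unconstrained.

The constraint has weak relative degree two, but (3) is not a CBF for any $\alpha$ and $\gamma$. To see this, take a state with $\vartheta=0$, $q_1>0$ and $h_1=0$. Then $\psi_1<0$, so $\dot q_1<0$. At this state $L_{\mathbf g}h_1=\mathbf 0$ and $L_{\mathbf f}h_1\le\dot q_1<0$.

Now take $r=3$. Then $\mathbf y=(q_1,\dot q_1,g_0\sin\vartheta)^\top$, $w=0$, and
$$\mathbf B=\begin{bmatrix}0&0\\ \sin\vartheta&0\\0&g_0\cos\vartheta\end{bmatrix}.$$
For $\mathbf v=(\sin\vartheta,\cos\vartheta)^\top$ and $0\le t\le2/g_0$,
$$\mathbf p(t)\mathbf B\mathbf v=t\sin^2\vartheta+\tfrac12g_0t^2\cos^2\vartheta\ge g_0\,p_2(t).$$
Theorem 1 applies with $\mathcal Z=\emptyset$, $c=g_0$ and any $T\le2/g_0$. It gives a smooth strict CBF, valid at every attitude, whose filter satisfies
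$$|\mathbf k|\le|\mathbf k_d|+\frac{2}{g_0T^2}\operatorname{ReLU}\big(\varepsilon-\dot q_1-g_0T\sin\vartheta\big)$$
on $\mathcal S$. For any nominal controller of linear growth, solutions starting in $\mathcal S$ avoid the wall for all time. No dynamic extension or tracking Lyapunov function is needed.

If the second input is a torque, so that $\ddot\vartheta=u_2$, take $r=4$. The rows $\mathbf b_1=(\sin\vartheta,0)$ and $\mathbf b_3=(0,g_0\cos\vartheta)$ never vanish together, and the other rows are zero. By Lemma 2(b), parts 1–3 of Theorem 1 still apply. Part 4 does not, because $L_{\mathbf f}^4\psi$ is quadratic in $\dot\vartheta$.

## VI. Discussion and Conclusions

Positivity of a truncated impulse response can replace the relative degree and independence assumptions behind rectified CBFs. It covers mixed and high relative degrees together. In its uniform form, it yields a linear input bound, and it is necessary in the class-wide sense of Theorem 3.

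The results have several limitations. Theorem 3 concerns formulas that serve a whole class, so an individual system without a common horizon may still have a CBF of another form. Theorem 2, like the results of [11], guarantees invariance only while solutions exist. The bound (12) does not enforce a prescribed actuator limit. Finally, evaluating $\Theta$ requires a quadrature, although $\Theta$ depends only on $r$, $T$ and $\phi$ and not on the system. State-dependent horizons and hard input limits remain open.
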